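\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{corollary}[prop]{Corollary}
\newtheorem{theorem}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[prop]{Definition}
\newtheorem{example}[prop]{Example}
\newtheorem{counterexample}[prop]{Counterexample}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\bW}{\mathbb{W}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\bY}{\mathbb{Y}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
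\newcommand{\cX}{\mathcal{X}}
\newcommand{\rf}{\mathbf{f}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esslimsup}{ess\,lim\,sup}
\DeclareMathOperator*{\essliminf}{ess\,lim\,inf}

\title{Plug-in Conditioning for Adaptively Evaluated Random Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian optimization and sequential Kriging evaluate a random function at
locations that depend on earlier values. The posterior is then computed by
inserting these locations into a formula derived for deterministic ones. A
recent theorem of Benning asserts that this is correct for every jointly
measurable formula that is continuous in the location at which one predicts. We
show that this assertion is false and prove a replacement. For an arbitrary
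prior with continuous paths and an \emph{arbitrary} formula, the true posterior
lies between the essential lower and upper limits of the formula at the observed
data. Continuity in the data is therefore sufficient, and neither continuity nor
measurability in the locations is needed. The result requires no densities and
no local compactness. It admits infinitely many evaluations, and paths that are
continuous only where they are evaluated. We also characterize the measurable
formulas that are correct for every design, and the designs for which every
measurable formula is correct. Finally, we construct a continuous random
function for which two designs collect the same data in opposite order and have
mutually singular posteriors.
\end{abstract}

\section{Introduction}

When evaluations of an unknown function are expensive, each of them should be
chosen in the light of the previous ones. Both \emph{Bayesian optimization}
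\cite{garnett} and \emph{Kriging} in geostatistics \cite{stein} make this
possible by regarding the function as a random function \(\rf\). The conditional
distribution of \(\rf\) given \(\rf(X_0),\dots,\rf(X_n)\) guides the choice of
\(X_{n+1}\), so the locations are random themselves. Formulas for this
conditional distribution, on the other hand, are derived for deterministic
locations \(x_0,\dots,x_n\).

Benning \cite{benning} calls such a formula \emph{plug-in consistent} (PIC) if
it stays correct whenever sequentially chosen locations are inserted. His main
theorem \cite[Thm.~2.10, ``Conditionally independent sampling'']{benning} (see
also \cite[Thm.~3.3.2]{thesis}) concerns continuous random functions on locally
compact domains and makes two assertions:
\begin{enumerate}[label=(B\arabic*),noitemsep]
\item\label{B1} every jointly measurable formula for the conditional
distribution of a random variable \(Z\) given \(\rf(x_0),\dots,\rf(x_n)\) is PIC;
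\item\label{B2} a jointly measurable formula for \((Z,\rf(x_n))\) given
\(\rf(x_0),\dots,\rf(x_{n-1})\) is PIC if it is continuous in \(x_n\).
\end{enumerate}
The existence of PIC formulas is not settled there.

\smallskip

Both assertions fail, even for a Gaussian random function on the real line
(Counterexample~\ref{ex:false}). In this paper we determine what holds in their
place, in a setting that is larger than that of \cite{benning}. Our main result,
Theorem~\ref{thm:main}, makes no regularity assumption on the formula. If
\(\kappa_xg(d)\) denotes the posterior mean of \(g\) that the formula assigns to
locations \(x\) and data \(d\), and \(D\) is the data observed at the adaptive
locations \(X\), then almost surely
\[
  \essliminf_{d\to D}\kappa_Xg(d)
  \;\le\;\text{true posterior mean of }g\;\le\;
  \esslimsup_{d\to D}\kappa_Xg(d).
\]
The locations are held fixed in both limits. Hence a formula that is continuous
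in the \emph{data} is PIC, however it depends on the locations.

Theorem~\ref{thm:char} complements this with necessary and sufficient conditions
for merely measurable random functions. A PIC formula always exists, we describe
all jointly measurable ones, and we identify exactly the designs for which
\ref{B1} is true. The difficulty is not only a matter of badly chosen versions.
For some continuous random functions \emph{every} jointly measurable PIC formula
has to depend on the order in which the observations were made
(Counterexample~\ref{ex:order}).

\begin{remark}[Earlier results]\label{rem:earlier}
If the observations have a likelihood with respect to a dominating measure, it
is classical that the design cancels from Bayes' formula \cite{bergerwolpert}.
This does not cover noise-free evaluations. For continuous Gaussian functions on
compact metric spaces, Bect, Bachoc and Ginsbourger \cite[Prop.~2.6]{bbg} prove
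that the Kriging formula is valid for non-randomized sequential designs. For
general Borel models, the recursive filter of stochastic control yields a
posterior that does not depend on the policy \cite[Ch.~10]{bs}. The existence
statement in Theorem~\ref{thm:char} is a reduction to this construction, and we
claim no novelty for the construction itself. Each of these results validates
one particular formula. Theorem~\ref{thm:main} applies to any formula, and to
our knowledge it is new.

The idea that continuity in the conditioning value selects a canonical
conditional distribution is due to Tjur \cite{tjur} (see \cite[Sec.~2.1]{afr}
for a summary), who considers a single fixed observation map. Gill and Robins
\cite{gillrobins} meet a related problem of versions for dynamic treatment
plans. They resolve it by continuity in all conditioning variables, including
the treatments, which play the role of our locations.
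\end{remark}

\paragraph*{Outline}
Section~\ref{sec:theory} states the results. We treat a single conditional
expectation in Section~\ref{sec:simple} and conditional distributions in
Section~\ref{sec:general}, and we give counterexamples in
Section~\ref{sec:counter}. Two applications follow in Section~\ref{sec:appl},
and the proofs in Section~\ref{sec:proofs}. Appendix~\ref{sec:appendix} records
the tools from measure theory that are needed for Theorem~\ref{thm:char}.

\section{Measure theory of plug-in conditioning}\label{sec:theory}

All random objects are defined on a probability space
\((\Omega,\mathcal A,\Pr)\). ``Almost surely on \(C\)'' means for all
\(\omega\in C\) outside a null set, where \(C\) need not be measurable. We fix a
horizon \(n\in\N_0\cup\{\infty\}\) and put \(I=\{k\in\N_0:k\le n\}\). The next
two definitions extend those of \cite{benning}.

\begin{definition}[Measurable setting, evolutions]\label{def:setting}
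The \emph{measurable setting} consists of
\begin{itemize}[noitemsep]
\item a \(\sigma\)-algebra \(\cM\subseteq\mathcal A\) (the model) and an
\(\cM\)-measurable random element \(W\) of a measurable space \((\bW,\cW)\) (the
initial information);
\item for each \(k\in I\), a non-empty measurable space \((\bX_k,\cX_k)\), a
Polish space \(\bY_k\) and an \(\cM\otimes\cX_k\)-measurable function
\(\rf_k\colon\Omega\times\bX_k\to\bY_k\) (the \(k\)-th observation, including
its noise);
\item a Polish space \(E\) and an \(\cM\otimes\cX\)-measurable function
\(Z\colon\Omega\times\bX\to E\) (the quantity of interest), where \((\bX,\cX)\)
is the product of the \((\bX_k,\cX_k)\).
\end{itemize}
For random locations \(X=(X_k)_{k\in I}\) in \(\bX\) put \(Y_k=\rf_k(X_k)\) and
\[
  \cF_{-1}=\sigma(W),\qquad \cG_k=\sigma(\cF_{k-1},X_k),\qquad
  \cF_k=\sigma(\cG_k,Y_k).
\]
If \(n=\infty\), let \(\cF_\infty\) be generated by all \(\cF_k\). We call \(X\)
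a (conditionally independent) \emph{evolution} if each \(X_k\) is independent of
\(\cM\) given \(\cF_{k-1}\). It is \emph{previsible} if each \(X_k\) is
\(\cF_{k-1}\)-measurable. Its \emph{posterior} \(\Pi\) is the regular
conditional distribution of \(Z(X)\) given \(\cF_n\).
\end{definition}

Let \(\bY=\prod_{k\in I}\bY_k\). For \(x\in\bX\) we write
\[
  \rf(x)=(\rf_k(x_k))_{k\in I},\qquad D(x)=(W,\rf(x)),\qquad
  Q_x=\text{law of }D(x).
\]
The data of an evolution are \(Y=\rf(X)\) and \(D=(W,Y)\). The symbol \(Q_X\)
stands for \(Q_x\) at \(x=X(\omega)\).

\begin{definition}[Formulas, PIC]\label{def:pic}
A \emph{formula} is a collection \(\kappa=(\kappa_x)_{x\in\bX}\) of probability
kernels from \(\bW\times\bY\) to \(E\) such that, for every \(x\),
\(\kappa_x(D(x);\cdot)\) is a conditional distribution of \(Z(x)\) given
\(D(x)\). The formula is
\begin{itemize}[noitemsep]
\item \emph{joint} if \((x,d)\mapsto\kappa_x(d;B)\) is measurable for all Borel
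sets \(B\);
\item \emph{valid along} an evolution \(X\) if \(\kappa_X(D;\cdot)=\Pi\) almost
surely;
\item \emph{PIC} if it is valid along every evolution.
\end{itemize}
We abbreviate \(\kappa_xg(d)=\int g(z)\,\kappa_x(d;dz)\) and
\(\Pi g=\int g\,d\Pi\).
\end{definition}

The main result needs continuity of the paths only at the points that are
actually evaluated.

\begin{definition}[Avoiding discontinuities]
Suppose that each \(\bX_k\) is a second countable topological space with its
Borel \(\sigma\)-algebra, and give \(\bX\) and \(\bY\) the product topologies.
An evolution \(X\) \emph{avoids discontinuities} if, almost surely, each path
\(\rf_k(\omega,\cdot)\) is continuous at \(X_k(\omega)\) and \(Z(\omega,\cdot)\)
is continuous at \(X(\omega)\).
\end{definition}

\begin{remark}[The earlier setting is included]\label{rem:included}
In \cite{benning} the \(\rf_k\) are continuous on locally compact separable
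metrizable spaces and \(Z\) does not depend on \(x\). Let \(\cM\) be generated
by \(W\), \(Z\) and all \(\rf_k(x_k)\). Continuous random functions on separable
metrizable spaces are jointly measurable \cite[Lem.~4.51]{ab}. So we are in the
measurable setting, and every evolution avoids discontinuities. This covers the
situation of \ref{B1}. For \ref{B2}, take \((Z,\rf_n(x_n))\) as the quantity of
interest and replace the last observation by a constant in a one-point space.
Then \(\cF_n\) becomes \(\sigma(\cF_{n-1},X_n)\).
\end{remark}

\subsection{Simplified case: One conditional expectation}\label{sec:simple}

For an integrable \(\cM\)-measurable random variable \(G\), the number
\[
  m_G(x)=\esssup\,\E[G\mid D(x)]\in(-\infty,\infty]
\]
is the largest posterior mean that the deterministic design \(x\) can produce.
It does not depend on a choice of versions. The data of an evolution may lie in
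a \(Q_X\)-null set with probability one. Nevertheless its posterior mean obeys
the same bound.

\begin{prop}[Range principle]\label{prop:range}
If the evolution \(X\) avoids discontinuities, then every integrable
\(\cM\)-measurable \(G\) satisfies
\[
  \E[G\mid\cF_n]\le m_G(X)\qquad\text{almost surely.}
\]
\end{prop}

\subsection{General case: Conditional distributions}\label{sec:general}

Our main result localizes the range principle at the observed data. For a
function \(u\) on a topological space we use the upper limits
\[
  \limsup_{s\to s_0}u(s)=\inf_{U}\sup_U u,\qquad
  \esslimsup_{s\to s_0}u(s)=\inf_{U}\esssup_U u,
\]
where \(U\) runs through the open neighborhoods of \(s_0\), and the essential
supremum over a null set is \(-\infty\). Lower limits are defined in the same
way. Essential limits always refer to the measure \(Q_X\). Continuity of a
kernel refers to weak convergence of measures.

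\begin{theorem}[Plug-in conditioning]\label{thm:main}
Let \(n\le\infty\), let \(\kappa\) be any formula, joint or not, and let \(X\)
be an evolution that avoids discontinuities. In \ref{it:bounds} and
\ref{it:cont} assume that \(\bW\) is a second countable space with its Borel
\(\sigma\)-algebra.
\begin{enumerate}[label=\normalfont(\roman*)]
\item\label{it:bounds} \textbf{Every formula encloses the posterior.}
Almost surely \(D\in\supp Q_X\). For every bounded continuous
\(g\colon E\to\R\), almost surely
\begin{equation}\label{eq:bounds}
  \essliminf_{d\to D}\kappa_Xg(d)\le\Pi g\le\esslimsup_{d\to D}\kappa_Xg(d).
\end{equation}

\item\label{it:cont} \textbf{Continuity in the data is sufficient.}
We have \(\kappa_X(D;\cdot)=\Pi\) almost surely on the set where the restriction
of \(d\mapsto\kappa_X(d;\cdot)\) to \(\supp Q_X\) is continuous at \(D\).

In particular, if \(Z\) and the \(\rf_k\) have continuous paths, then every
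formula for which each \(\kappa_x\) is continuous on \(\supp Q_x\) is PIC.

\item\label{it:trade} \textbf{Continuity in the initial information can be
exchanged for continuity in the locations.} Let \((\bW,\cW)\) be arbitrary. For
every bounded continuous \(g\), almost surely
\begin{equation}\label{eq:bounds2}
  \liminf_{(x,y)\to(X,Y)}\kappa_xg(W,y)\le\Pi g\le
  \limsup_{(x,y)\to(X,Y)}\kappa_xg(W,y).
\end{equation}
Hence \(\kappa_X(D;\cdot)=\Pi\) almost surely on the set where
\((x,y)\mapsto\kappa_x(W,y;\cdot)\) is continuous at \((X,Y)\).
\end{enumerate}
If \(Z\) does not depend on \(x\), then \eqref{eq:bounds} and \eqref{eq:bounds2}
hold for every bounded measurable \(g\).
\end{theorem}

\begin{remark}[Comparison with a single evaluation]
The result \cite[Cor.~2.5]{benning} on one random location that does not occur
in the condition is not affected by Counterexample~\ref{ex:false}. It is the
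case of \ref{it:trade} in which \(n=0\), \(\bY_0\) is a point and \(Z\) is the
random function. Part \ref{it:trade} shows that its hypotheses of local
compactness and joint measurability can both be dropped.
\end{remark}

The second theorem requires no topology on the domains. We write
\(h_k=(w,x_0,y_0,\dots,x_k,y_k)\) for a history, with \(h_{-1}=w\), and \(H_k\)
for the history of an evolution.

\begin{theorem}[Existence and characterization]\label{thm:char}
Assume the measurable setting.
\begin{enumerate}[label=\normalfont(\roman*)]
\item\label{it:exist} \textbf{A joint PIC formula \(\kappa^*\) exists.}
There are also probability kernels \(q_k\) such that, for every evolution,
\(q_k(H_{k-1},X_k;\cdot)\) is a conditional distribution of \(Y_k\) given
\(\cG_k\).

\item\label{it:formulas} \textbf{Formulas that are valid along every evolution.}
Let \(n<\infty\). A joint formula \(\kappa\) is PIC if and only if
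\begin{equation}\label{eq:nested}
\begin{aligned}
  &\text{for \(\Pr_W\)-a.e.\ \(w\), all \(x_0\),
    \(q_0(h_{-1},x_0;\cdot)\)-a.e.\ \(y_0\), \dots,}\\
  &\text{all \(x_n\) and \(q_n(h_{n-1},x_n;\cdot)\)-a.e.\ \(y_n\):}\qquad
    \kappa_x(w,y;\cdot)=\kappa^*_x(w,y;\cdot).
\end{aligned}
\end{equation}
If \eqref{eq:nested} fails, then \(\kappa\) is invalid along a previsible
evolution.

\item\label{it:designs} \textbf{Evolutions along which every joint formula is
valid.} Let \(E\) have at least two points and let \(X\) be an evolution with
law \(\nu\). All joint formulas are valid along \(X\) if and only if the law of
\((X,W,Y)\) is absolutely continuous with respect to \(\nu(dx)\,Q_x(dw,dy)\).
\end{enumerate}
\end{theorem}

Part \ref{it:designs} is the exact range of validity of \ref{B1}. Its condition
holds, for example, if \(X\) takes only countably many values.

\subsection{Counterexamples}\label{sec:counter}

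There is no initial information in this section. In the first three examples all
domains and codomains are \(\R\).

\begin{counterexample}[\ref{B1} and \ref{B2} fail]\label{ex:false}
Let \(Z\) be standard normal, \(\rf_k(x)=Z-x\) for all \(k\), and \(n=1\). The
function
\[
  \psi(s,t)=\frac{(s-t)^2}{s^2+t^2},\qquad\psi(0,0)=1,
\]
is Borel and continuous in each variable separately. Put
\[
  z(x,y)=y_0+x_0+\psi(y_0+x_0-x_1,\,y_1),\qquad
  \kappa_x(y;\cdot)=\delta_{z(x,y)}.
\]
For deterministic \(x\) and \(y=\rf(x)\), both arguments of \(\psi\) equal
\(Z-x_1\), which is almost surely non-zero. So \(z(x,\rf(x))=Z\) almost surely,
and \(\kappa\) is a joint formula. For the previsible evolution \(X_0=0\),
\(X_1=Y_0=Z\) both arguments vanish, and
\[
  \kappa_X(Y;\cdot)=\delta_{Z+1}\ne\delta_Z=\Pi .
\]
This disproves \ref{B1}. Likewise \(\delta_{(z(x,y),\,z(x,y)-x_2)}\) is a joint
formula for \((Z,\rf_2(x_2))\) given the first two observations. It is
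continuous in \((x_0,x_1,x_2)\) for every \(y\), and it is wrong for the same
evolution with \(X_2=0\). This disproves \ref{B2}.

Both formulas are also continuous in \(y_0\) and in \(y_1\) separately. So
continuity in the data cannot be weakened to separate continuity in
Theorem~\ref{thm:main}\,\ref{it:cont}.
\end{counterexample}

\begin{remark}[The gap in the earlier proof]
Assertions \ref{B1} and \ref{B2} are derived from the ``consistency shuffle''
\cite[Prop.~4.2]{benning}. Its proof establishes an identity
\cite[Lem.~4.4]{benning} for each location, outside a null set of conditioning
values that depends on this location. The identity is then used at a location
that is a function of the conditioning value.
\end{remark}

\begin{counterexample}[The bounds cannot be narrowed]\label{ex:sharp}
Let \(U\) be uniform on \((0,1)\), and let \(Z\) be an independent Bernoulli
variable with parameter \(p\in(0,1)\). Put \(\rf_0\equiv U\) and
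\(\rf_1(x)=Z\,(x-U)\). Then \(\kappa_x(y;\cdot)=\delta_{\ind\{y_1\ne0\}}\) is a
formula for every \(p\). Along \(X_0=0\), \(X_1=Y_0\) we observe \(Y=(U,0)\),
which is independent of \(Z\). For \(g=\ind_{\{1\}}\) the bounds in
\eqref{eq:bounds} and \eqref{eq:bounds2} are \(0\) and \(1\), while
\(\Pi g=p\). So one formula and one law of the observed data are compatible with
every value strictly between the bounds.
\end{counterexample}

\begin{counterexample}[C\`adl\`ag paths are not enough]
With \(U\) as before, let \(Z=0\), \(\rf_0\equiv U\), \(\rf_1(x)=\ind\{x\ge U\}\)
and \(\rf_2(x)=\ind\{x\ge-U\}\). If \(x_1+x_2=0\), then
\(\rf_1(x_1)\rf_2(x_2)=\ind\{U=x_1\}=0\) almost surely. The Dirac measure at
\(y_1y_2\ind\{x_1+x_2=0\}\) is therefore a joint formula, and it is continuous
in \(y\). Along \(X_0=0\), \(X_1=Y_0\), \(X_2=-Y_0\) it returns \(\delta_1\)
instead of \(\delta_0\). So the assumption that \(X\) avoids discontinuities
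cannot be omitted from Theorem~\ref{thm:main}.
\end{counterexample}

For deterministic locations the order of the observations is irrelevant. The
last example shows that this property can be incompatible with PIC. Its
mechanism is the Borel--Kolmogorov paradox \cite[Ch.~V]{kolmogorov}, here
produced by two point evaluations of one continuous function.

\begin{counterexample}[The posterior depends on the order]\label{ex:order}
Let \(\bT=\R/\mathbb Z\). Choose a probability measure \(\varrho\) on \([0,1]\)
that has no atoms, has full support and is singular to Lebesgue measure. An
example is the law of \(\sum_{j\ge1}2^{-j}\varepsilon_j\) for independent
Bernoulli\((1/3)\) variables \(\varepsilon_j\). Its distribution function
induces a homeomorphism \(\gamma\) of \(\bT\), and \(\gamma^{-1}\) maps the
uniform distribution to \(\varrho\).

Let \(\alpha,\beta,U\) be independent and uniform on \(\bT\), and put
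\(\cM=\sigma(\alpha,\beta)\), \(Z=\alpha\) and \(n=1\). Both observations are
values of the continuous random function
\(\rf_0=\rf_1\colon\bT\times\{0,1\}\to\bT\) given by
\[
  \rf_0(a,0)=\beta+\gamma(a-\alpha),\qquad
  \rf_0(b,1)=\alpha+\gamma^{-1}(b-\beta).
\]
The two branches are inverse to each other. We compare two evolutions.
\begin{itemize}
\item Put \(a=U\), evaluate at \((a,0)\) and call the result \(b\). Then
evaluate at \((b,1)\), which returns \(a\). The variables \(a\), \(s=a-\alpha\)
and \(b=\beta+\gamma(s)\) are independent and uniform. So the posterior of
\(\alpha=a-s\) is uniform.
\item Put \(b=U\), evaluate at \((b,1)\) and call the result \(a\). Then
evaluate at \((a,0)\), which returns \(b\). The variables \(b\), \(t=b-\beta\)
and \(a=\alpha+\gamma^{-1}(t)\) are independent and uniform. So the posterior of
\(\alpha=a-\gamma^{-1}(t)\) is the image of \(\varrho\) under \(s\mapsto a-s\).
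\end{itemize}
In both cases the data consist of the two statements \(\rf_0(a,0)=b\) and
\(\rf_0(b,1)=a\), with \((a,b)\) uniform on \(\bT^2\). Yet the two posteriors
are \textbf{mutually singular}. A joint PIC formula with
\[
  \kappa_{(x_0,x_1)}(y_0,y_1;\cdot)=\kappa_{(x_1,x_0)}(y_1,y_0;\cdot)
\]
would have to equal both of them for almost every \((a,b)\). Hence no such
formula exists.
\end{counterexample}

\section{Applications}\label{sec:appl}

\subsection{Acquisition functions}

The proof of the Gaussian case in \cite[Cor.~2.12]{benning} relies on \ref{B2}.
Its conclusion is nevertheless true, in accordance with \cite[Prop.~2.6]{bbg}.
It follows from Theorem~\ref{thm:main} because the Kriging mean is affine in the
data. The same check covers unknown hyperparameters.

\begin{example}[Conditionally Gaussian priors]
Let \(n<\infty\) and let \(W\) be constant. Suppose that \(Z\) and the \(\rf_k\)
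are continuous on separable metric domains and take values in Euclidean spaces.
Let \(\lambda\) be a hyperparameter with prior \(\rho\) on a compact metric
space. Assume for each \(x\) that, given \(\lambda\), the vector
\((Z(x),\rf(x))\) is Gaussian. Its means \(\mu_Z,\mu_\rf\) and covariance blocks
\(C_{ZZ},C_{Z\rf},C_{\rf\rf}\) are assumed to be continuous in \(\lambda\), and
the affine space \(L_x=\mu_\rf+\operatorname{range}C_{\rf\rf}\) is assumed not
to depend on \(\lambda\). With \(C^+\) denoting the pseudoinverse, put
\[
  \kappa_x^\lambda(y;\cdot)=\mathcal N\bigl(
  \mu_Z+C_{Z\rf}C_{\rf\rf}^+(y-\mu_\rf),\;
  C_{ZZ}-C_{Z\rf}C_{\rf\rf}^+C_{Z\rf}^T\bigr).
\]
Let \(p_x^\lambda\) be the density of \(\mathcal N(\mu_\rf,C_{\rf\rf})\) on
\(L_x\). Then
\[
  \kappa_x(y;\cdot)=
  \frac{\int\kappa_x^\lambda(y;\cdot)\,p_x^\lambda(y)\,\rho(d\lambda)}
       {\int p_x^\lambda(y)\,\rho(d\lambda)},\qquad y\in L_x,
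\]
extended by a fixed measure outside \(L_x\), is PIC.
\end{example}

\begin{proof}
By Gaussian conditioning \cite[Prop.~3.13]{eaton} and Bayes' rule, \(\kappa\) is
a formula, and \(\supp Q_x=L_x\). Fix \(x\). The function \(p_x^\lambda(y)\) is
positive, continuous and bounded in \((\lambda,y)\), and
\(\kappa_x^\lambda(y;\cdot)\) is continuous in \(y\). By dominated convergence
\(\kappa_x\) is continuous on \(L_x\). Apply
Theorem~\ref{thm:main}\,\ref{it:cont}.
\end{proof}

The pseudoinverse is in general discontinuous in \(x\), for instance where two
locations merge. This plays no role in the proof. If the next function value is
taken as the quantity of interest (Remark~\ref{rem:included}), the probability
of improvement and the expected improvement are integrals with respect to
\(\Pi\). Both can thus be computed as if all locations were deterministic.

\subsection{Lower bounds for adaptive designs}

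For linear problems with orthogonally invariant priors, adaptive designs are on
average no better than deterministic ones \cite{ww}. The range principle gives a
pathwise lower bound for general priors and losses.

\begin{corollary}[Posterior risk]
Let \((\ell_a)\) be a countable family of non-negative, integrable,
\(\cM\)-measurable losses, and put
\(r(x)=\essinf\,\inf_a\E[\ell_a\mid D(x)]\). If \(X\) avoids discontinuities,
then almost surely
\[
  \inf_a\E[\ell_a\mid\cF_n]\ge r(X).
\]
\end{corollary}

\begin{proof}
We have \(m_{-\ell_a}(x)\le-r(x)\) for all \(a\) and \(x\). Apply
Proposition~\ref{prop:range} to each \(-\ell_a\).
\end{proof}

For example, \(\ell_a=(G-a)^2\) with rational \(a\) bounds the posterior
variance of a square-integrable \(\cM\)-measurable \(G\). If the posterior risk
of every deterministic design is almost surely constant, then no such evolution
beats the infimum of these constants with positive probability.

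\section{Proofs}\label{sec:proofs}

By \cite[Prop.~6.6]{kallenberg}, every evolution satisfies
\begin{equation}\label{eq:ci}
  \E[G\mid\cG_k]=\E[G\mid\cF_{k-1}]\qquad
  \text{for all integrable \(\cM\)-measurable \(G\).}
\end{equation}

\subsection{Simplified case: One conditional expectation}

The idea is to work backwards from the last evaluation. Suppose a conditional
expectation is positive. We replace the last observation by one of countably
many continuous weights, and the last location by one of countably many
neighborhoods, in such a way that the conditional expectation stays positive.
Only countably many null sets arise in this process.

For a Polish space \(T\) with a fixed metric and countable base, let \(\Phi(T)\)
be the countable set of functions \(\min\{1,j\dist(\cdot,T\setminus V)\}\). Here
\(j\in\N\), \(V\) is a finite union of basic sets, and
\(\dist(\cdot,\emptyset)=\infty\). These functions are continuous with values in
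\([0,1]\), and the indicator of every open set is an increasing limit of a
sequence of them.

\begin{lemma}[Removing an observation]\label{lem:remove}
Let \(\cG\subseteq\mathcal A\) be a \(\sigma\)-algebra, \(\eta\) a random
element of a Polish space \(T\), and \(G\) integrable. Almost surely on
\(\{\E[G\mid\cG,\eta]>0\}\) there is \(\varphi\in\Phi(T)\) with
\(\E[G\varphi(\eta)\mid\cG]>0\).
\end{lemma}

\begin{proof}
Let \(C=\bigcap_{\varphi\in\Phi(T)}\{\E[G\varphi(\eta)\mid\cG]\le0\}\in\cG\).
For \(A\in\cG\), the finite signed measure
\(B\mapsto\E[G\ind_{C\cap A}\ind_B(\eta)]\) gives a non-positive integral to
every \(\varphi\in\Phi(T)\). It is therefore non-positive on open sets. By outer
regularity of its total variation it is non-positive on all Borel sets.

The finite disjoint unions of the sets \(A\cap\{\eta\in B\}\) form an algebra
that generates \(\sigma(\cG,\eta)\). By the monotone class theorem,
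\(\E[G\ind_{C\cap F}]\le0\) for all \(F\in\sigma(\cG,\eta)\). Thus
\(\E[G\mid\cG,\eta]\le0\) almost surely on \(C\).
\end{proof}

\begin{lemma}[Freezing a location]\label{lem:freeze}
Let \(S\) be a second countable space, and let \(G\colon\Omega\times S\to\R\) be
\(\cM\otimes\mathcal B(S)\)-measurable with \(|G(s)|\le\Gamma\) for all \(s\)
and some integrable \(\Gamma\). Let \(\xi\) be a \(\cG\)-measurable random point
of \(S\) at which \(G\) is almost surely continuous. Then there are a countable
family \(\cU\) of open sets and integrable \(\cM\)-measurable variables
\((G_U)_{U\in\cU}\) such that
\begin{enumerate}[label=\normalfont(\alph*),noitemsep]
\item\label{it:minorant} for every \(U\in\cU\) and every \(s\in U\), we have
\(G_U\le G(s)\) almost surely;
\item\label{it:positive} almost surely on \(\{\E[G(\xi)\mid\cG]>0\}\) there is
\(U\in\cU\) with \(\xi\in U\) and \(\E[G_U\mid\cG]>0\).
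\end{enumerate}
\end{lemma}

\begin{proof}
Let \(U_1=S,U_2,\dots\) be a base, and let \(\cU\) consist of its non-empty
finite intersections. For \(U\in\cU\) choose a non-empty countable set
\(R\subseteq U\) that minimizes \(\E[\inf_{s\in R}G(s)]\). The union of a
minimizing sequence is such a set. Put \(G_U=\inf_{s\in R}G(s)\). Adding a point
of \(U\) to \(R\) does not lower the expectation, which proves
\ref{it:minorant}.

Let \(V_j\) be the intersection of those \(U_i\) with \(i\le j\) that contain
\(\xi\). This is a \(\cG\)-measurable random element of \(\cU\) with finitely
many values, and the \(V_j\) form a decreasing neighborhood base at \(\xi\).
Since \(G_{V_j}\) lies between the infimum and the supremum of the path over
\(V_j\), continuity at \(\xi\) gives \(G_{V_j}\to G(\xi)\) almost surely. By
conditional dominated convergence,
\[
  \sum_{U\in\cU}\ind\{V_j=U\}\,\E[G_U\mid\cG]=\E[G_{V_j}\mid\cG]
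  \longrightarrow\E[G(\xi)\mid\cG]
\]
almost surely. This proves \ref{it:positive}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:range}]
For \(k\in I\cup\{-1\}\) put
\[
  D_k(x)=(W,\rf_0(x_0),\dots,\rf_k(x_k)),\qquad
  m^k_G(x)=\esssup\,\E[G\mid D_k(x)].
\]
We show by induction on \(k\) that, for every integrable \(\cM\)-measurable
\(G\),
\begin{equation}\label{eq:claim}
  m^k_G(X)>0\quad\text{almost surely on }\{\E[G\mid\cF_k]>0\}.
\end{equation}
For \(k=-1\) this is the definition of the essential supremum.

Assume \eqref{eq:claim} for \(k-1\) and fix \(G\). For each
\(\varphi\in\Phi(\bY_k)\) apply Lemma~\ref{lem:freeze} to the function
\(s\mapsto G\varphi(\rf_k(s))\) on \(\bX_k\), with \(\xi=X_k\) and
\(\cG=\cG_k\). This yields countably many variables \(G_{\varphi,U}\). By
Lemma~\ref{lem:remove}, Lemma~\ref{lem:freeze}\,\ref{it:positive} and
\eqref{eq:ci}, almost surely on \(\{\E[G\mid\cF_k]>0\}\) there is a pair
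\((\varphi,U)\) with
\[
  X_k\in U\quad\text{and}\quad
  \E[G_{\varphi,U}\mid\cF_{k-1}]=\E[G_{\varphi,U}\mid\cG_k]>0.
\]
The induction hypothesis holds for all \(G_{\varphi,U}\) outside one null set.
So, almost surely on the same event, the point \(x=X(\omega)\) satisfies
\begin{equation}\label{eq:det}
  x_k\in U\quad\text{and}\quad m^{k-1}_{G_{\varphi,U}}(x)>0
  \qquad\text{for some pair }(\varphi,U).
\end{equation}

It remains to show that \eqref{eq:det} implies \(m^k_G(x)>0\). This is a
statement about a \emph{deterministic} point \(x\). By \eqref{eq:det} there is
\(A\in\sigma(D_{k-1}(x))\) with \(\E[\ind_AG_{\varphi,U}]>0\).
Lemma~\ref{lem:freeze}\,\ref{it:minorant} gives
\[
  0<\E[\ind_AG_{\varphi,U}]\le\E\bigl[\ind_A\,\varphi(\rf_k(x_k))\,G\bigr]
  =\E\bigl[\ind_A\,\varphi(\rf_k(x_k))\,\E[G\mid D_k(x)]\bigr].
\]
Since \(\varphi\ge0\), this forces \(m^k_G(x)>0\). The induction is complete.

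Applying \eqref{eq:claim} to \(G-c\) for all rational \(c\) yields
\(\E[G\mid\cF_k]\le m^k_G(X)\) almost surely. For finite \(n\) this is the
claim. For \(n=\infty\) we have \(m_G^k\le m_G\) by the tower property, and
\(\E[G\mid\cF_k]\to\E[G\mid\cF_\infty]\) almost surely by martingale
convergence.
\end{proof}

\subsection{General case: Conditional distributions}

The next lemma transfers upper bounds on rectangles in the data space from
deterministic to random locations.

\begin{lemma}[Transfer of bounds]\label{lem:rect}
Let \(\kappa\) be a formula and let \(X\) avoid discontinuities. Let \(g\) be
bounded and continuous, or bounded and measurable if \(Z\) does not depend on
\(x\). For \(A\in\cW\), an open set \(V\subseteq\bY\) and \(c\in\R\), put
\[
  S(A,V,c)=\{x\in\bX:\ \kappa_xg\le c\ \ Q_x\text{-a.e.\ on }A\times V\}.
\]
Then \(\Pi g\le c\) almost surely on \(\{D\in A\times V,\ X\in S(A,V,c)\}\).
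\end{lemma}

\begin{proof}
The function \(\varphi=\min\{1,\dist(\cdot,\bY\setminus V)\}\) is continuous,
and \(\{\varphi>0\}=V\). The random function
\[
  G(x)=\ind_A(W)\,\varphi(\rf(x))\,\bigl(g(Z(x))-c\bigr)
\]
is bounded, \(\cM\otimes\cX\)-measurable and almost surely continuous at \(X\).
The space \(\bX\) is second countable and \(\cX\) is its Borel
\(\sigma\)-algebra. So Lemma~\ref{lem:freeze} applies with \(\xi=X\) and
\(\cG=\cF_n\), and provides variables \(G_U\).

For deterministic \(x\in U\cap S(A,V,c)\) we have almost surely
\[
  \E[G_U\mid D(x)]\le\E[G(x)\mid D(x)]
  =\ind_A(W)\,\varphi(\rf(x))\,\bigl(\kappa_xg(D(x))-c\bigr)\le0.
\]
Hence
\begin{equation}\label{eq:nonpos}
  m_{G_U}(x)\le0\qquad\text{for all }x\in U\cap S(A,V,c).
\end{equation}
On the other hand, \(\E[G(X)\mid\cF_n]=\ind_A(W)\varphi(Y)(\Pi g-c)\) is
positive on the event \(\{D\in A\times V,\ \Pi g>c\}\). By
Lemma~\ref{lem:freeze}\,\ref{it:positive} and Proposition~\ref{prop:range},
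almost surely on this event there is \(U\ni X\) with
\[
  0<\E[G_U\mid\cF_n]\le m_{G_U}(X).
\]
By \eqref{eq:nonpos} this implies \(X\notin S(A,V,c)\).
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Let \(g\) be as in Lemma~\ref{lem:rect}. It suffices to prove the upper bounds,
since the lower bounds are the upper bounds for \(-g\).

\ref{it:bounds} Discard the null sets of Lemma~\ref{lem:rect} for all rational
\(c\) and all \(A\) and \(V\) from countable bases of \(\bW\) and \(\bY\).
Suppose that at a remaining \(\omega\) the right-hand side of \eqref{eq:bounds}
is smaller than a rational number \(c\). Then \(D\) has a basic neighborhood
\(A\times V\) with \(X\in S(A,V,c)\), so \(\Pi g\le c\). This proves
\eqref{eq:bounds}. If \(D\notin\supp Q_X\), the right-hand side of
\eqref{eq:bounds} is \(-\infty\). Since \(\Pi g\) is finite, \(D\in\supp Q_X\)
almost surely.

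\ref{it:cont} In a second countable space the support of a measure has full
measure. So if \(D\in\supp Q_X\) and the restriction of \(\kappa_X\) to this
support is continuous at \(D\), then both bounds in \eqref{eq:bounds} equal
\(\kappa_Xg(D)\) for every bounded continuous \(g\). Apply this to the countable
family \(\Phi(E)\), which determines probability measures on \(E\). If all paths
are continuous, every evolution avoids discontinuities, which gives the last
assertion.

\ref{it:trade} Fix a rational \(c\) and sets \(U\) and \(V\) from countable
bases of \(\bX\) and \(\bY\). The set
\[
  A_0=\{w\in\bW:\ \kappa_xg(w,y)\le c\text{ for all }x\in U,\ y\in V\}
\]
need not be measurable. Choose \(A\in\cW\) of minimal \(\Pr_W\)-measure among
the measurable sets containing \(A_0\). We claim that \(U\subseteq S(A,V,c)\).

Fix \(x\in U\), and let \(\rho_x\) be a regular conditional distribution of
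\(\rf(x)\) given \(W\). It exists because \(\bY\) is Polish. The set
\[
  B=\bigl\{w:\ \rho_x\bigl(w;\{y\in V:\kappa_xg(w,y)>c\}\bigr)>0\bigr\}
\]
is measurable and disjoint from \(A_0\). By minimality, \(\Pr_W(A\cap B)=0\).
Therefore \(\kappa_xg\le c\) holds \(Q_x\)-almost everywhere on \(A\times V\),
which proves the claim.

By Lemma~\ref{lem:rect}, \(\Pi g\le c\) almost surely on
\(\{W\in A_0,\ X\in U,\ Y\in V\}\). For fixed \(c\), the union of these
countably many sets contains every \(\omega\) at which the right-hand side of
\eqref{eq:bounds2} is smaller than \(c\). This proves \eqref{eq:bounds2}. The
assertion on continuity points follows with \(g\in\Phi(E)\) as before.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:char}}

\begin{proof}
\ref{it:exist} By Lemma~\ref{lem:factor} there are an \(\cM\)-measurable random
element \(\theta\) of \(\Theta=\{0,1\}^\N\) and measurable maps \(F_k\) and
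\(\zeta\) such that, identically,
\[
  \rf_k(x_k)=F_k(\theta,x_k),\qquad Z(x)=\zeta(\theta,x).
\]
We now use the recursive filter (cf.\ \cite[Ch.~10]{bs}). Let \(\pi_{-1}\) be a
regular conditional distribution of \(\theta\) given \(W\). Given \(\pi_{k-1}\),
the image of \(\pi_{k-1}(h_{k-1};\cdot)\) under \(t\mapsto(F_k(t,x_k),t)\) is a
probability kernel in \((h_{k-1},x_k)\). By
Theorem~\ref{thm:tools}\,\ref{it:dis} it can be written, for all
\((h_{k-1},x_k)\), as
\begin{equation}\label{eq:filter}
  q_k(h_{k-1},x_k;dy_k)\,\pi_k(h_{k-1},x_k,y_k;dt).
\end{equation}
This defines \(q_k\) and \(\pi_k\) without reference to an evolution.

Let \(X\) be an evolution, and suppose that \(\pi_{k-1}(H_{k-1};\cdot)\) is a
conditional distribution of \(\theta\) given \(\cF_{k-1}\). By \eqref{eq:ci} it
is also one given \(\cG_k\). Since \(X_k\) is \(\cG_k\)-measurable, the
disintegration theorem \cite[Thm.~6.4]{kallenberg} shows that \eqref{eq:filter},
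evaluated at \((H_{k-1},X_k)\), is a conditional distribution of
\((Y_k,\theta)\) given \(\cG_k\). This proves the assertion on \(q_k\). It also
shows that \(\pi_k(H_k;\cdot)\) is a conditional distribution of \(\theta\)
given \(\cF_k\), so both statements hold for all \(k\in I\) by induction.

If \(n=\infty\), let \(\pi_\infty(h_\infty;\cdot)\) be the weak limit of
\(\pi_k(h_k;\cdot)\) on the measurable set where this limit exists, and a fixed
measure elsewhere. Weak convergence on \(\Theta\) is convergence on the
countably many clopen sets. By martingale convergence,
\(\pi_\infty(H_\infty;\cdot)\) is thus a conditional distribution of \(\theta\)
given \(\cF_\infty\).

Let \(\kappa^*_x(w,y;\cdot)\) be the image of \(\pi_n(h_n;\cdot)\) under
\(\zeta(\cdot,x)\). It is jointly measurable. Since \(X\) is
\(\cF_n\)-measurable, the disintegration theorem gives
\(\kappa^*_X(D;\cdot)=\Pi\) almost surely for every evolution. Constant
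evolutions show that \(\kappa^*\) is a formula.

\smallskip
\ref{it:formulas} Regard \(\kappa,\kappa^*,q_0,\dots,q_n\) as measurable maps
into spaces of probability measures, which are standard Borel. Apply
Lemma~\ref{lem:factor} to the variables \(w,x_0,\dots,x_n\) in turn. It shows
that these maps depend on \(w\) only through a measurable map \(\bW\to\Theta\),
and on \(x_k\) only through a measurable map \(\bX_k\to\Theta\). We use the
first of these reductions and record the image of \(w\) in \(\Theta\), instead
of \(w\), in all histories.

For the selection argument below we need the domains themselves to be standard
Borel. \emph{In part \ref{it:formulas} we therefore assume that each \(\bX_k\)
is standard Borel}, as it is in the setting of \cite{benning}. Then all spaces
of histories are standard Borel.

Let \(B_n\) be the Borel set of histories at which \(\kappa\ne\kappa^*\). For
\(k=n,\dots,0\) define
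\begin{align*}
  C_k&=\bigl\{(h_{k-1},x_k):\
    q_k\bigl(h_{k-1},x_k;\{y_k:(h_{k-1},x_k,y_k)\in B_k\}\bigr)>0\bigr\},\\
  B_{k-1}&=\{h_{k-1}:\ (h_{k-1},x_k)\in C_k\text{ for some }x_k\}.
\end{align*}
By Theorem~\ref{thm:tools}\,\ref{it:analytic} all these sets are analytic, hence
universally measurable, and the probabilities below refer to completed measures.
Condition \eqref{eq:nested} says precisely that \(\Pr(H_{-1}\in B_{-1})=0\). By
\ref{it:exist}, \(\kappa\) is valid along \(X\) if and only if
\(\Pr(H_n\in B_n)=0\). By \ref{it:exist} and Fubini's theorem, every evolution
satisfies
\begin{equation}\label{eq:fubini}
  \Pr(H_k\in B_k)>0\iff\Pr\bigl((H_{k-1},X_k)\in C_k\bigr)>0.
\end{equation}
The right-hand side implies \(\Pr(H_{k-1}\in B_{k-1})>0\). By backward
induction, \eqref{eq:nested} is therefore sufficient.

Conversely, let \(\Pr(H_{-1}\in B_{-1})>0\). Suppose that previsible
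\(X_0,\dots,X_{k-1}\) with \(\Pr(H_{k-1}\in B_{k-1})>0\) have been chosen.
Theorem~\ref{thm:tools}\,\ref{it:select} gives a universally measurable map
\(s\) with \((h,s(h))\in C_k\) for all \(h\in B_{k-1}\). Choose a Borel map
\(s'\) that equals \(s\) almost everywhere for the law of \(H_{k-1}\), and put
\(X_k=s'(H_{k-1})\). Then \(\Pr(H_k\in B_k)>0\) by \eqref{eq:fubini}. At \(k=n\)
we obtain a previsible evolution along which \(\kappa\) is invalid.

\smallskip
\ref{it:designs} Let \(\lambda\) be the law of \((X,W,Y)\), and put
\(\mu=\nu(dx)\,Q_x(dw,dy)\). Here \(Q\) is a kernel by Fubini's theorem. For a
joint formula \(\kappa\), the set \(N=\{\kappa\ne\kappa^*\}\) is measurable. By
uniqueness of conditional distributions its sections satisfy \(Q_x(N_x)=0\) for
every \(x\), so \(\mu(N)=0\). If \(\lambda\ll\mu\), then \(\lambda(N)=0\) and
\(\kappa\) is valid along \(X\).

Otherwise there is a measurable set \(N\) with \(\mu(N)=0<\lambda(N)\). Remove
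from \(N\) all sections over the measurable \(\nu\)-null set
\(\{x:Q_x(N_x)>0\}\). This does not change \(\lambda(N)\), because \(\lambda\)
has marginal \(\nu\). Choose \(e_0\ne e_1\) in \(E\). Put \(\kappa=\kappa^*\)
outside \(N\). On \(N\), put \(\kappa=\delta_{e_0}\) where
\(\kappa^*\ne\delta_{e_0}\), and \(\kappa=\delta_{e_1}\) elsewhere. Then
\(\kappa\) is a joint formula, and it differs from the posterior along \(X\)
with probability \(\lambda(N)>0\).
\end{proof}

\begin{remark}[Scope of Theorem~\ref{thm:char}]
Parts \ref{it:exist} and \ref{it:designs} hold for arbitrary measurable domains
and \(n\le\infty\). Part \ref{it:formulas} is asserted, and proved, only for
\(n<\infty\) and standard Borel domains \(\bX_k\). The space \(\bW\) is
arbitrary in all three parts.
\end{remark}

\appendix
\section{Measure-theoretic foundation}\label{sec:appendix}

The following published results are used only for Theorem~\ref{thm:char}.

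\begin{theorem}[Kernels and analytic sets]\label{thm:tools}
Let \(T\) and \(T'\) be non-empty standard Borel spaces.
\begin{enumerate}[label=\normalfont(\alph*)]
\item\label{it:dis} \textnormal{\cite[Prop.~7.27]{bs}.} Let \(\rho\) be a
probability kernel from an arbitrary measurable space \(S\) to \(T\times T'\).
Then there are probability kernels \(q\) from \(S\) to \(T\) and \(\pi\) from
\(S\times T\) to \(T'\) with \(\rho(s;dt,dt')=q(s;dt)\,\pi(s,t;dt')\) for every
\(s\in S\).
\item\label{it:analytic} \textnormal{\cite[14.4, 21.10, 29.26]{kechris}.}
Projections of analytic sets are analytic, and analytic sets are universally
measurable. If \(B\subseteq T\times T'\) is analytic and \(q\) is a probability
kernel from \(T\) to \(T'\), then \(\{t:q(t;B_t)>0\}\) is analytic.
\item\label{it:select} \textnormal{\cite[Thm.~18.1]{kechris}.} If
\(C\subseteq T\times T'\) is analytic, then there is a universally measurable
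map \(s\colon T\to T'\) with \((t,s(t))\in C\) for every \(t\) in the projection
of \(C\).
\end{enumerate}
\end{theorem}

The last lemma is a standard reduction to countably many coordinates.

\begin{lemma}[Factorization]\label{lem:factor}
Let \((S,\mathcal S)\) and \((T_j,\mathcal T_j)\) be measurable spaces, and let
\(u_j\colon S\times T_j\to E_j\) be countably many measurable maps into standard
Borel spaces. Then there are a measurable map
\(\theta\colon S\to\{0,1\}^\N\) and measurable maps \(v_j\) with
\(u_j(s,t)=v_j(\theta(s),t)\) for all \(j\), \(s\) and \(t\).
\end{lemma}

\begin{proof}
Consider the sets that belong to \(\mathcal S_0\otimes\mathcal T_j\) for some
countably generated \(\mathcal S_0\subseteq\mathcal S\). They form a
\(\sigma\)-algebra that contains all rectangles, so they exhaust
\(\mathcal S\otimes\mathcal T_j\). Each \(E_j\) is countably generated. Hence
there are \(A_1,A_2,\dots\in\mathcal S\) such that every \(u_j\) is
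\(\sigma(A_1,A_2,\dots)\otimes\mathcal T_j\)-measurable. With
\(\theta=(\ind_{A_i})_{i\in\N}\), this \(\sigma\)-algebra is generated by the
map \((s,t)\mapsto(\theta(s),t)\). The Doob--Dynkin lemma
\cite[Lem.~1.13]{kallenberg} now provides \(v_j\).
\end{proof}

\end{document}
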